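# A SHARP WORST-CASE THRESHOLD FOR ACCELERATING TRIDIAGONAL RELAXATION BY REORDERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study point relaxation of tridiagonal systems when the unknowns may be visited in any order, with repetitions, and every step has its own parameter in $[0,\Omega]$. On a constant coefficient model problem with reflecting ends, Young's optimal parameter $\omega_b$ is a sharp threshold. For $\Omega\le\omega_b$ no schedule converges faster per unit of work than ordinary SOR. For $\omega_b<\Omega\le2$ relaxation can produce the exact solution, and the least number of steps is of order $n/\sqrt{\Omega-\omega_b}$, with constants depending only on the Jacobi spectral radius. A number of steps linear in $n$ suffices above the threshold for all symmetric tridiagonal matrices of that radius. With unrestricted parameters, $3n-1$ relaxations solve any tridiagonal system with unit diagonal and non-zero pivots.

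## 1. Introduction.

Our subject is the extent to which rearranging the work can speed up relaxation methods for

$$Ax=c, \tag{1.1}$$

where $A=I-J$ is the real matrix

$$A=\begin{pmatrix}1&b_1&&\\ a_2&1&\ddots&\\ &\ddots&\ddots&b_{n-1}\\ &&a_n&1\end{pmatrix}. \tag{1.2}$$

The question comes from Heller, Stevenson and Traub [1974]. Their Accelerated Parallel Gauss algorithm (APG) iterates on a multiplicative decomposition of $A$. Grouping the indices modulo $k$ multiplies its rate of convergence by $k$ with no additional arithmetic. In their Section 7 they remark that the classical iterations, based on additive decompositions, do not share this property. Two groups double the rate of the Jacobi method, but in an experiment three groups gave a factor of only 2.2. We ask whether any arrangement of the relaxations removes this limitation.

A *relaxation* of unknown $j$ with parameter $\omega$ replaces $x_j$ by $x_j+\omega(c-Ax)_j$. It multiplies the error $e$ by

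$$S_j(\omega)=I-\omega\,\varepsilon_j\varepsilon_j^TA,$$

where $\varepsilon_j$ is the $j$th unit vector. We call $Ae$ the residual. A *schedule* is any finite sequence of relaxations, and $E$ denotes the product of their matrices. The schedule is *exact* if $E=0$. Let $T(A,\Omega)$ be the least length of an exact schedule with parameters in $[0,\Omega]$, or $\infty$ if none exists. Arithmetic is exact throughout, and unmarked norms are infinity norms.

Fix $0<\rho<1$ and put

$$r=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad q=r^2,\qquad \omega_b=1+q,\qquad a=\frac\rho2=\frac r{1+q}. \tag{1.3}$$

We use two model problems of order $n\ge2$. In $A_D$ all $a_j$ and $b_j$ equal $-a$. Up to signs, this is the symmetric model problem of Heller, Stevenson and Traub. The matrix $A_N$ is the same except for reflecting ends, $b_1=a_n=-2a$. Its Jacobi matrix has spectral radius exactly $\rho$. By the theory of Young [1954], $\omega_b$ is therefore its optimal SOR parameter, and for $0<\omega\le\omega_b$ its SOR matrix has spectral radius

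$$\mu(\omega)=\left(\omega a+\sqrt{\omega^2a^2-\omega+1}\right)^2. \tag{1.4}$$

This function decreases on $[0,\omega_b]$, with $\mu(1)=\rho^2$ and $\mu(\omega_b)=q$.

Our main result has two parts.

1. If $\Omega\le\omega_b$, no schedule for $A_N$ improves on the factor $\mu(\Omega)$ per sweep of work, where a relaxation at an end counts one half. In particular $T(A_N,\Omega)=\infty$.
2. If $\omega_b<\Omega\le2$, then for every $n\ge2$
$$c_\rho\frac{n}{\sqrt{\Omega-\omega_b}}\le T(A_N,\Omega)\le C_\rho\frac{n}{\sqrt{\Omega-\omega_b}}. \tag{1.5}$$

Here and below $c_\rho$ and $C_\rho$ denote positive constants depending only on $\rho$. An upper bound linear in $n$ holds for all matrices with $a_jb_{j-1}>0$ and Jacobi spectral radius at most $\rho$, so $\omega_b$ is the exact worst-case threshold for this class. For $A_D$ with large $n$, schedules grouped modulo $k$ attain an acceleration proportional to $k$, as APG does, if and only if the bound $\Omega$ exceeds $\omega_b$.

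Earlier work restricts either the order or the parameters. Varga [1959] compared orderings that visit each unknown once per sweep and showed, for symmetric non-negative two-cyclic Jacobi matrices, that the consistent ones are best. Golub and Varga [1961] and Yang and Mittal [2014] vary the parameter with time, while Brazier [1974] and Peng and Yin [2024] vary it with the point or block. Chazan and Miranker [1969] give conditions for convergence in arbitrary order. Oswald and Zhou [2017] and Frommer and Szyld [2023] give upper bounds for random and greedy orders. Ko and Gao [2009] study shortest exact schedules for the related problem of averaging on a network. We know of no earlier determination of the best rate over all orders and all parameters up to $\omega_b$, or of the transition (1.5).

Section Two describes an exact schedule of $3n-1$ relaxations with unrestricted parameters. Section Three contains the lower bounds. In Section Four we apply the schedule of Section Two to a reduced system and obtain the matching upper bound. Section Five treats grouping modulo $k$ and block systems, and compares the results with APG.

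## 2. A Direct Method Composed of Relaxations.

Suppose that the pivots $d_1=1$, $d_j=1-a_jb_{j-1}/d_{j-1}$ are non-zero. Then $A=(I+L)D(I+R)$, with $L$ subdiagonal, $R$ superdiagonal and $D=\mathrm{Diag}(d_j)$. The columns $\varphi^{(j)}$ of $(I+R)^{-1}$ satisfy

$$A\varphi^{(j)}=d_j\varepsilon_j+a_{j+1}\varepsilon_{j+1},\qquad \varphi^{(j)}-\varepsilon_j=-\frac{b_{j-1}}{d_{j-1}}\varphi^{(j-1)}, \tag{2.1}$$

where terms with an index out of range are omitted.

The idea is to use one pass to confine the error to the span of the odd-numbered columns. The transpose of a similar pass annihilates this span. Define the short schedules

$$P_s=S_{s+1}(1)\,S_s\!\left(\frac1{d_sd_{s+1}}\right)S_{s+1}(1),\qquad 1\le s<n,$$

and $P_0=S_1(1)$, $P_n=S_n(1/d_n)$. The algorithm is as follows.

1. Apply $P_s$ for the even $s$ in $[0,n]$, in increasing order.
2. Apply $P_s$ for the odd $s$ in $[0,n]$, in decreasing order.

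**Theorem 2.1.** If the pivots of (1.2) are non-zero, this schedule of $3n-1$ relaxations is exact.

**Proof.** We first show that an increasing pass over the $s$ of either parity leaves the error in the span of the $\varphi^{(s-1)}$, with $2\le s\le n$ of that parity.

Assume that just before $P_s$ the error is a combination of such vectors $\varphi^{(s'-1)}$ with $s'\le s-2$, plus a vector $f$ whose residual vanishes in rows $j<s$. This is vacuous for $s=0,1$. By (2.1), $P_s$ leaves the combination unchanged. For $s=0$ it makes $(Af)_1=0$, as required.

Let $1\le s<n$. The first relaxation makes $(Af)_{s+1}=0$. Write the resulting value of $(Af)_s$ as $\tau d_sd_{s+1}=\tau(d_s-a_{s+1}b_s)$. The other two relaxations subtract $\tau(\varepsilon_s-a_{s+1}\varepsilon_{s+1})$ from $f$. The residual in rows $s-1,s,s+1$ is then

$$-\tau b_{s-1},\qquad \tau(d_s-1),\qquad 0.$$

Through row $s+1$ this agrees with the residual of $-(\tau b_{s-1}/d_{s-1})\varphi^{(s-1)}$, or with zero if $s=1$. Removing that vector from $f$ gives the hypothesis for $s+2$. For $s=n$ write $(Af)_n=\tau d_n$, and the same values result in rows $n-1$ and $n$. At the end of the pass $Af=0$, so $f=0$.

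Let $F$ and $G$ be the matrices of Steps 1 and 2. Let a tilde denote the objects belonging to $A^T$, which has the same pivots. We have $AS_j(\omega)=\tilde S_j(\omega)^TA$, and each $P_s$ reads the same in both directions. Hence $AG=\tilde F^TA$, where $\tilde F$ is the increasing pass over odd $s$ for $A^T$.

The columns of $F$ are combinations of the $\varphi^{(j)}$ with $j$ odd. Those of $\tilde F$ are combinations of the $\tilde\varphi^{(i)}=(I+L)^{-T}\varepsilon_i$ with $i$ even. For such indices $(\tilde\varphi^{(i)})^TA\varphi^{(j)}=D_{ij}=0$. Thus $AGF=\tilde F^TAF=0$. ∎

Following Heller, Stevenson and Traub, let $\lambda(A)=\max_j|4a_jb_{j-1}|$. If the products $a_jb_{j-1}$ are non-negative and $\lambda(A)\le\rho^2$, induction with $1-a^2\omega_b=1/\omega_b$ gives

$$1/\omega_b\le d_j\le1, \tag{2.2}$$

as in their Lemma 3.1. The parameters in Theorem 2.1 then lie in $[1,\omega_b^2]$. We next show what is lost when smaller parameters are required.

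## 3. Lower Bounds.

### 3.1 An Invariant Cone.

Consider doubly infinite sequences and the operator $(A_\infty y)_i=y_i-a(y_{i-1}+y_{i+1})$. It annihilates the sequences $r^i$ and $r^{-i}$, so every relaxation fixes them. Put

$$u_i=y_{i+1}-ry_i,\qquad u_i'=y_i-ry_{i+1}.$$

These are the images of $y$ under the two bidiagonal factors of $A_\infty$, up to scaling.

**Lemma 3.1.** A relaxation at $i$ changes no $u_j$ other than $u_{i-1}$ and $u_i$. If $0\le\omega\le\omega_b$ and these two numbers are non-negative, they remain so, and their new product is at least $\mu(\omega)$ times the old one. The same holds for $u'$.

**Proof.** By (1.3), $(A_\infty y)_i=(u_{i-1}-ru_i)/\omega_b$. With $\alpha=\omega/\omega_b$ the relaxation therefore acts as

$$\begin{pmatrix}u_{i-1}\\u_i\end{pmatrix}\longmapsto\begin{pmatrix}1-\alpha&\alpha r\\ \alpha r&1-\alpha q\end{pmatrix}\begin{pmatrix}u_{i-1}\\u_i\end{pmatrix}. \tag{3.1}$$

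The entries are non-negative. By the Cauchy–Schwarz inequality the new product is at least

$$\left(\sqrt{(1-\alpha)(1-\alpha q)}+\alpha r\right)^2u_{i-1}u_i.$$

Since $\alpha r=\omega a$ and $(1-\alpha)(1-\alpha q)=1-\omega+\omega^2a^2$, the factor is $\mu(\omega)$. Reversing the sequence gives the statement for $u'$. ∎

At $\alpha=1$ the matrix (3.1) is a rescaled Burau matrix, whose interpretation by probabilities was noted by Jones [1987].

Let $K^+$ consist of the non-negative sequences with all $u_i\ge0$, and $K^-$ of those with all $u_i'\ge0$. Relaxations with parameters in $[0,\omega_b]$ preserve each cone, because the changed component is at least $r$ times an unchanged neighbor. On $K^+\cap K^-$ such a relaxation at $i$ satisfies

$$y_i^{\rm new}\ge r\,y_{i\pm1}\ge q\,y_i^{\rm old}. \tag{3.2}$$

### 3.2 Parameters Not Exceeding $\omega_b$.

If a schedule for $A_N$ relaxes unknown $j$ exactly $T_j$ times, define its work by

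$$W=\frac{\tfrac12T_1+T_2+\dots+T_{n-1}+\tfrac12T_n}{n-1}.$$

An ordinary sweep has work 1, and a schedule of length $T$ has work at most $T/(n-1)$.

**Theorem 3.1.** Let $0<\Omega\le\omega_b$. For every schedule for $A_N$ with parameters in $[0,\Omega]$ and work $W$, the spectral radius of $E$ is at least $\mu(\Omega)^W$. SOR with parameter $\Omega$ attains equality.

**Proof.** Start from the error $\mathbf 1=(1,\dots,1)^T$. Form $u$ and $u'$ from the current error $e$, and let $\Phi=\prod_{i=1}^{n-1}u_iu_i'$. Initially every factor equals $1-r$.

By Lemma 3.1 an interior relaxation keeps the factors positive and multiplies $\Phi$ by at least $\mu(\Omega)^2$. A relaxation at 1 is a relaxation for $A_\infty$ with $e_0=e_2$. Then $u_0=u_1'$, so the lemma applies to the pair $u_1',u_1$, and $\Phi$ is multiplied by at least $\mu(\Omega)$. The other end is symmetric. Hence finally

$$\Phi\ge\left((1-r)\mu(\Omega)^W\right)^{2(n-1)}.$$

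On the other hand $u_i+u_i'=(1-r)(e_i+e_{i+1})$, so $u_iu_i'\le(1-r)^2\|e\|^2$. Thus $\|E\mathbf 1\|\ge\mu(\Omega)^W$. Apply this to $k$ repetitions of the schedule, take $k$th roots, and let $k\to\infty$. Equality for SOR is (1.4). ∎

The initial error in this proof does not depend on the schedule. The bound on $\|E\mathbf 1\|$ therefore also holds for random, greedy or otherwise adaptive choices of indices and parameters.

For $A_D$ the same bound holds in the limit of long systems.

**Theorem 3.2.** Fix $w>0$ and $0<\Omega\le\omega_b$. Uniformly over schedules for $A_D$ of length at most $wn$ with parameters in $[0,\Omega]$,

$$\|E\|\ge\mu(\Omega)^w-o(1)\qquad(n\to\infty).$$

**Proof.** Let $\xi=(1+r)/2$, $m=\lceil n^{1/3}\rceil$, and

$$y_i=\min\left(1,\ \xi^{m-i},\ \xi^{m-(n+1-i)}\right),\qquad 0\le i\le n+1.$$

All but at most $2m$ of $u_0,\dots,u_n$ equal $1-r$, and the rest are at least $(1-r)\xi^m/2$. Apply the schedule to $y$, holding $y_0=y_{n+1}=\xi^m$ fixed. At all times $\sum_0^nu_i=(1-r)\sum_0^ny_i$. Lemma 3.1 and the inequality of the means show that at the end

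$$\max_iy_i\ge(\xi^m/2)^{2m/(n+1)}\mu(\Omega)^w=\mu(\Omega)^w-o(1).$$

Let $H$ be the combination of $r^i$ and $r^{-i}$ with the same two boundary values, so that $0<H_i\le\xi^m$. Then $y-H$ evolves as an error vector for $A_D$, and its initial norm is at most 1. ∎

### 3.3 Parameters Slightly Exceeding $\omega_b$.

Let $\Omega=\omega_b+\delta\le2$ with $\delta\ge0$. The cones need no longer be invariant. We show that destroying positivity takes at least of order $1/\delta$ relaxations, whereas a typical unknown is appreciably affected by only $O(w^2)$ relaxations in $w$ sweeps of work.

**Lemma 3.2.** Apply at most $q/(8\delta)$ relaxations for $A_\infty$, with parameters in $[0,\Omega]$, to the sequence $r^{|i|}$. (For $\delta=0$ any finite number is allowed.) If at most $k$ of them are at $0$, the result $z$ satisfies

$$0\le z_i\le\tfrac32r^{|i|}\ \text{ for all }i,\qquad z_0\ge\tfrac12q^k.$$

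**Proof.** Let step $t$ be at $i_t$ with parameter $\omega_t$, and let $z^{(t)}$ be the iterates. Let $y^{(t)}$ be the iterates obtained from the same start with $\bar\omega_t=\min(\omega_t,\omega_b)$. They lie in $K^+\cap K^-$. By (3.2) they are positive, and $y_0^{(t)}\ge q^k$.

The sequence $r^i-r^{|i|}$ lies in $K^-$, and $r^i$ is fixed. Hence $y_i^{(t)}\le r^i$. Symmetrically $y_i^{(t)}\le r^{-i}$. It remains to prove the componentwise inequality

$$|z^{(t)}-y^{(t)}|\le\tfrac12y^{(t)}. \tag{3.3}$$

Let $F_{t,l}$ be the product of steps $l+1,\dots,t$ with the parameters $\bar\omega$. Split $y^{(l)}$ into its part on indices $\ge i$ and its part on indices $<i$. The first lies in $K^+$ and the second in $K^-$, so both have non-negative images under $F_{t,l}$. The image of the first thus lies between $0$ and $y^{(t)}$. Subtracting the images for $i$ and $i+1$ gives

$$y_i^{(l)}\,|F_{t,l}\varepsilon_i|\le y^{(t)}. \tag{3.4}$$

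Assume (3.3) for times before $t$. For $l\le t$ and $i=i_l$, (3.2) yields

$$|(A_\infty z^{(l-1)})_i|\le2\left(\frac1q+\frac{2a}r\right)y_i^{(l)}\le\frac4q\,y_i^{(l)}.$$

Substitute this and (3.4) into the identity

$$z^{(t)}-y^{(t)}=-\sum_{l=1}^t(\omega_l-\bar\omega_l)\,(A_\infty z^{(l-1)})_{i_l}\,F_{t,l}\varepsilon_{i_l}.$$

We obtain $|z^{(t)}-y^{(t)}|\le(4\delta t/q)\,y^{(t)}$, which proves (3.3). ∎

**Theorem 3.3.** There is $c_1>0$, depending only on $\rho$, with the following property. Let $\Omega=\omega_b+\delta\le2$, and let $w$ be a positive integer with $\delta w^2\le c_1$. Every schedule for $A_N$ with parameters in $[0,\Omega]$ and work at most $w$ satisfies

$$\|E\|\ge\frac{1-r}{16}\,q^{2w}.$$

Consequently $T(A_N,\Omega)\ge c_\rho n/\sqrt\delta$ for $\delta>0$.

**Proof.** Let $\Lambda=\mathrm{Diag}(\frac12,1,\dots,1,\frac12)$. The matrix $\Lambda A_N$ is symmetric, and $x^T\Lambda A_Nx\ge(1-\rho)x^T\Lambda x$. In the inner product it defines, $S_j(\omega)$ is self-adjoint with eigenvalues $1$ and $1-\omega$. Hence any product $E'$ of relaxations with parameters in $[0,2]$ satisfies

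$$\|E'\varepsilon_j\|\le C_0=\sqrt{2/(1-\rho)}. \tag{3.5}$$

Choose an integer $\kappa>4$, depending only on $\rho$, so large that

$$(4\kappa w+36C_0\kappa w^2)\,r^{\kappa w}\le\tfrac14q^{2w}\qquad\text{for all }w\ge1. \tag{3.6}$$

Put $m=\kappa w$ and $c_1=q/(48\kappa)$.

Fold the integers onto $\{1,\dots,n\}$ by the map $\pi$ of period $2(n-1)$ whose successive values are $1,2,\dots,n,n-1,\dots,2$. The mean of $T_{\pi(i)}$ over a period is the work. Average over a period the sum of $T_{\pi(i)}$ and its mean on $[i-m,i+m]$. This shows that, after a translation of $\pi$,

$$T_{\pi(0)}\le2w,\qquad Q=\sum_{|i|\le m}T_{\pi(i)}\le2w(2m+1)\le6\kappa w^2. \tag{3.7}$$

For finitely supported $v$ let $(\Pi v)_j=\Lambda_{jj}^{-1}\sum_{\pi(i)=j}v_i$. Checking on unit vectors gives $A_N\Pi=\Pi A_\infty$. Relaxing $\Pi v$ at $j$ therefore amounts to relaxing $v$ at all points of $\pi^{-1}(j)$, no two of which are adjacent.

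Lift the schedule to the integers in this way and retain only the relaxations with $|i|<m$. Apply them to $r^{|i|}$ and call the current sequence $z$. Since $\delta Q\le q/8$, Lemma 3.2 applies at every stage. Define

$$v_i=z_i-r^m\,\frac{r^i+r^{-i}}{r^m+r^{-m}}\quad(|i|\le m),\qquad v_i=0\quad(|i|>m).$$

The subtracted term lies in $[0,r^m]$ and solves the homogeneous equation. Thus $v_{\pm m}=0$, $|v_i|\le\frac32r^{|i|}$, and $v$ also evolves by the retained relaxations.

Take the initial value of $\Pi v$ as the initial error for $A_N$. Its norm is at most $4/(1-r)$. We compare the true error with $\Pi v$ step by step. An omitted relaxation with $|i|>m$ would not change $v$. One at $\pm m$ would change a single component by at most $2a\cdot\frac32r^{m-1}\le3r^m$, and so would change a single component of $\Pi v$ by at most $6r^m$. There are at most $Q$ of these. Telescoping and using (3.5), we find that the final error $e$ satisfies $\|e-\Pi v\|\le6C_0Qr^m$.

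Since $z\ge0$, we have $(\Pi v)_{\pi(0)}\ge z_0-4mr^m$. By Lemma 3.2, (3.6) and (3.7),

$$e_{\pi(0)}\ge\tfrac12q^{2w}-(4m+6C_0Q)r^m\ge\tfrac14q^{2w}.$$

This proves the bound on $\|E\|$.

An exact schedule relaxes every unknown, so its work satisfies $W\ge1$. Hence $2W\ge\lceil W\rceil>\sqrt{c_1/\delta}$. Its length is at least $(n-1)W$. ∎

## 4. Exact Schedules Above the Threshold.

In this section $\Omega=\omega_b+\delta\le2$ with $\delta>0$, and $A$ is any matrix (1.2) with $a_jb_{j-1}>0$ and Jacobi spectral radius at most $\rho$. A diagonal similarity carries relaxations to relaxations with the same parameters. We may therefore assume that $J$ is symmetric and non-negative.

The plan is to eliminate all but every $M$th unknown. The reduced system is so weakly coupled that Theorem 2.1 needs only very slight over-relaxation. We show that this can be simulated when $M$ is of order $\delta^{-1/2}$.

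### 4.1 Solving on an Interval.

A schedule *solves* an interval $\Gamma$ of indices if it relaxes only unknowns in $\Gamma$ and always leaves zero residual there. Equivalently, it is exact for the principal submatrix $A_\Gamma$. Parameters generated by a recurrence like that for the pivots go back at least to Brazier [1974]. We need the following elementary fact about them.

**Lemma 4.1.** If $\lambda(A_\Gamma)\le\rho^2$ and $|\Gamma|=m$, then $\Gamma$ is solved by $m(m+1)/2$ relaxations with parameters in $[1,\omega_b]$.

**Proof.** Use the notation of Section Two for $A_\Gamma$. Relax $1,\dots,k$ in order, with parameters $1/d_1,\dots,1/d_k$. For $j\le k$, (2.1) shows that $\varphi^{(j)}$ is unchanged before step $j$. That step turns it into a multiple of $\varphi^{(j-1)}$, or into zero if $j=1$, and the later steps do not change it. The sweeps with $k=m,m-1,\dots,1$ thus annihilate every error. The parameters are bounded by (2.2). ∎

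### 4.2 Reversing the Sign of a Local Error.

Let $U_t$ be the Chebyshev polynomials of the second kind. Define

$$\zeta=\sqrt{\Omega-1},\qquad \sigma=\frac{2\zeta}{1+\zeta^2},\qquad \theta=\arccos\frac\rho\sigma,\qquad N=\left\lfloor\frac\pi\theta\right\rfloor+1,\qquad \eta=\frac{q^N}{4(N+1)^4}.$$

Here $\rho<\sigma\le1$, and

$$\theta^2\ge\sin^2\theta\ge\sigma^2-\rho^2=\frac{4\delta(1-q\zeta^2)}{\Omega^2\omega_b^2}\ge\frac{\delta(1-q)}4.$$

Hence $N\le C_\rho/\sqrt\delta$. Put

$$\hat U_t=U_t(1/\sigma)=\zeta^{-t}(1+\zeta^2+\dots+\zeta^{2t}),\qquad p_t(x)=U_t(x/\sigma)/\hat U_t.$$

Then $p_0=1$, $p_1=x$, and

$$p_{t+1}=\omega_txp_t+(1-\omega_t)p_{t-1},\qquad \omega_t=1+\hat U_{t-1}/\hat U_{t+1}\in[1,\Omega]. \tag{4.1}$$

The auxiliary polynomials in the next proof come from Serre's argument on eigenvalues of regular graphs; see Davidoff, Sarnak and Valette [2003], Chapter 1.

**Lemma 4.2.** Let $\nu$ be a probability measure on $[-\rho,\rho]$ whose odd moments vanish. Then $\int p_{2k}\,d\nu\le-\eta$ for some $1\le k<N$.

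**Proof.** Let $y_m=\cos(\pi/(m+1))$ be the largest zero of $U_m$. The Christoffel–Darboux formula gives

$$Y_m(y)=\frac{U_m(y)^2}{y-y_m}=2\sum_{i=0}^{m-1}U_i(y_m)\,U_i(y)U_m(y).$$

We have $U_i(y_m)>0$ and $U_iU_m=U_{m-i}+U_{m-i+2}+\dots+U_{m+i}$. Hence

$$Y=Y_{N-1}+Y_N=\sum_{t<2N}\beta_tU_t\qquad\text{with }\beta_t\ge0.$$

Since $1-y_m\ge2/(m+1)^2$, also $\sum\beta_t(t+1)=Y(1)\le(N+1)^4$.

For $|y|\le\cos\theta$ both $y-y_{N-1}$ and $y-y_N$ lie in $[-2,0)$, because $\pi/N<\theta$. The identity $U_N^2+U_{N-1}^2-2yU_NU_{N-1}=1$ gives $U_N^2+U_{N-1}^2\ge\frac12$ there. So $\int Y(x/\sigma)\,d\nu\le-\frac14$, and for some $t<2N$

$$\int U_t(x/\sigma)\,d\nu\le-\frac{t+1}{4(N+1)^4}.$$

This $t$ is even and positive. Divide by $\hat U_t\le(t+1)q^{-N}$. ∎

**Lemma 4.3.** Let $s$ belong to an interval $\Gamma$, and let $h=A_\Gamma^{-1}\varepsilon_s$, extended by zeros. Suppose that the parts of $\Gamma\setminus\{s\}$ can be solved by $B$ relaxations in all, with parameters in $[1,\Omega]$. Then for every $\omega'\in[1,1+\eta]$ there is a schedule on $\Gamma$, of length at most $N|\Gamma|+B$ and with parameters in $[1,\Omega]$, that maps $h$ to $(1-\omega')h$.

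**Proof.** Write $J$ for $J_\Gamma$ and let $g=(I-J^2)^{-1}\varepsilon_s$. Then $h=g+Jg$. The first term is supported on the indices with the parity of $s$, and the second on the others.

Relax these two classes alternately, beginning with the class of $s$ and using $\omega_t$ in half-sweep $t$. By (4.1), that half-sweep changes $p_{t-1}(J)g+p_t(J)g$ into $p_{t+1}(J)g+p_t(J)g$. After $2k-1$ half-sweeps the component at $s$ is $\gamma h_s$, where

$$\gamma=\int p_{2k}\,d\nu,\qquad \int f\,d\nu=\frac{\varepsilon_s^Tf(J)(I-J^2)^{-1}\varepsilon_s}{\varepsilon_s^T(I-J^2)^{-1}\varepsilon_s}.$$

By the spectral theorem $\nu$ is a probability measure on $[-\rho,\rho]$. Its odd moments vanish by parity. Choose $k$ by Lemma 4.2, so that $\gamma\le-\eta$.

Now replace every $\omega_t$ by $1+\tau(\omega_t-1)$, with $0\le\tau\le1$. The ratio $\gamma$ is continuous in $\tau$, and at $\tau=0$ it equals $\int x^{2k}d\nu\ge0$. Some $\tau$ therefore gives $\gamma=1-\omega'$.

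Finally solve the parts of $\Gamma\setminus\{s\}$. The resulting vector is supported in $\Gamma$ and has zero residual on $\Gamma\setminus\{s\}$, so it is a multiple of $h$. Its component at $s$ is still $(1-\omega')h_s$. ∎

Under the hypothesis of the lemma,

$$\Gamma\text{ can be solved by }2B+N|\Gamma|\text{ relaxations with parameters in }[1,\Omega]. \tag{4.2}$$

Indeed, once the parts are solved, the error is a multiple of $h$ plus a vector with zero residual on $\Gamma$. Relaxations in $\Gamma$ fix the latter, and the lemma with $\omega'=1$ removes the former.

### 4.3 The Reduced System.

**Theorem 4.1.** Let $\Omega=\omega_b+\delta\le2$ with $\delta>0$. Let $A$ have positive products $a_jb_{j-1}$ and Jacobi spectral radius at most $\rho$. Then

(i) $T(A,\Omega)\le Cn$, where $C$ depends only on $\rho$ and $\Omega$;

(ii) if $\lambda(A)\le\rho^2$, or if $A=A_N$, then $T(A,\Omega)\le C_\rho n/\sqrt\delta$.

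In both cases all parameters may be taken in $[1,\Omega]$.

**Proof.** Let $M\ge N$ be an integer, to be fixed below. Let $B$ bound the cost of solving any interval of length less than $M$. Adding one endpoint at a time by (4.2), we may take $B$ to depend only on $M$ and $N$. If $\lambda(A)\le\rho^2$, Lemma 4.1 allows $B=M^2/2$.

Suppose $n\ge M$, and let $m=\lfloor n/M\rfloor$. For $1\le i\le m$ put

$$s_i=iM,\qquad \Gamma_i=\{j\in[1,n]:|j-s_i|<M\},\qquad h^{(i)}=A_{\Gamma_i}^{-1}\varepsilon_{s_i}.$$

First solve the at most $m+1$ intervals left by deleting the $s_i$. The error now lies in the $m$-dimensional space of vectors whose residual is supported on the $s_i$. The $h^{(i)}$ form a basis of this space.

Write $\langle x,y\rangle=x^TAy$, and let $\hat h^{(i)}$ be $h^{(i)}$ normalized in this inner product. The Gram matrix $A'$ of the $\hat h^{(i)}$ is symmetric and tridiagonal with unit diagonal. If $e=\sum e_i'\hat h^{(i)}$, then

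$$(A'e')_i=\langle e,\hat h^{(i)}\rangle=(Ae)_{s_i}\,\hat h^{(i)}_{s_i}.$$

It follows that $e-(A'e')_i\hat h^{(i)}$ has zero residual on $\Gamma_i$. The schedule of Lemma 4.3 on $\Gamma_i$ thus maps $e$ to $e-\omega'(A'e')_i\hat h^{(i)}$. This is a relaxation of unknown $i$ for $A'$, with any desired $\omega'\in[1,1+\eta]$, at a cost of at most $2MN+2B$.

We bound the off-diagonal entries of $A'$ by the argument of Demko, Moss and Smith [1984]. For $|x|\le\rho$,

$$\frac1{1-x}=\frac1{\sqrt{1-\rho^2}}\Big(1+2\sum_{t\ge1}r^t\cos\big(t\arccos(x/\rho)\big)\Big).$$

The $t$th cosine is a polynomial of degree $t$. Evaluated at $J_{\Gamma_i}$, it has spectral norm at most 1 and vanishes more than $t$ places from the diagonal. Hence $|h^{(i)}_{s_{i+1}-1}|\le C_\rho r^M$ for $i<m$. Moreover

$$1\le\langle h^{(i)},h^{(i)}\rangle=h^{(i)}_{s_i}\le\frac1{1-\rho},\qquad |\langle h^{(i)},h^{(i+1)}\rangle|\le|h^{(i)}_{s_{i+1}-1}|\;h^{(i+1)}_{s_{i+1}}.$$

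Thus $\lambda'=\lambda(A')\le C_1q^M$, with $C_1$ depending only on $\rho$.

Take the least $M\ge N$ such that $2C_1q^M\le\eta$. By the definition of $\eta$ we have $M\le C_\rho N$. Since $\lambda'\le\frac12$, induction places the pivots of $A'$ in $[1-\lambda'/2,1]$. The parameters of Theorem 2.1 for $A'$ therefore lie in $[1,1+2\lambda']\subseteq[1,1+\eta]$, and we can simulate that schedule. The total length is at most

$$(m+1)B+3m(2MN+2B)\le n\,(8B/M+6N).$$

For $n<M$ the length is at most $B$. This proves (i).

If $\lambda(A)\le\rho^2$, the displayed bound is at most $10Mn$, and for $n<M$ Lemma 4.1 gives at most $Mn$. This proves (ii) in the first case. For $A_N$, apply that case to the possibly empty interval $[2,n-1]$, and add the two ends by two applications of (4.2). ∎

Theorems 3.3 and 4.1 together prove (1.5). For $A_D$ the fixed boundary values matter when $n$ is small compared with $\delta^{-1/2}$.

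**Corollary.** For $\Omega=\omega_b+\delta\le2$ with $\delta\ge0$,

$$c_\rho\,n\min(n,\delta^{-1/2})\le T(A_D,\Omega)\le C_\rho\,n\min(n,\delta^{-1/2}),$$

where the minimum is $n$ if $\delta=0$.

**Proof.** The upper bounds are Lemma 4.1 and Theorem 4.1. Given an exact schedule of length $T$, we have $T\ge n$. Put $w=2\lceil T/n\rceil\le4T/n$ and $m=\kappa w$, with $\kappa$ as in Theorem 3.3.

If $n\ge4m$, there are at least $n/2$ centers in $[m+1,n-m]$, and averaging over them gives one for which (3.7) holds. The proof of Theorem 3.3 then applies with $\Lambda=I$ and with translation to that center in place of $\Pi$. Exactness therefore forces either $n<4\kappa w$ or $\delta w^2>c_1$. ∎

## 5. Comparison of Methods.

### 5.1 Grouping Modulo $k$.

Exact schedules on blocks of length about $k$ give an iteration suited to a vector computer.

**Theorem 5.1.** Let $\Omega=\omega_b+\delta\le2$ with $\delta>0$, and let $k\ge2$ be even. There is a schedule for $A_D$ with parameters in $[1,\Omega]$ and length at most $C_\rho n/\sqrt\delta$ such that

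$$\|E\|\le2r^{k/2}.$$

It consists of at most $C_\rho k/\sqrt\delta$ vector steps, each relaxing unknowns from a single residue class modulo $k$. If parameters up to $\omega_b^2$ are allowed, length $6n$ suffices.

**Proof.** First solve the intervals left by deleting the multiples of $k$. Then solve those left by deleting the indices congruent to $k/2$. Theorem 4.1, or Theorem 2.1 with (2.2), bounds the length. In each stage the full intervals have the same matrix and do not interact, so they can be processed in lockstep. The short intervals at the ends are processed separately.

Let the initial error have norm 1. Each $A_\Gamma^{-1}$ is non-negative, so comparison with a solution of the homogeneous equation gives $|e_{ik+t}|\le r^t+r^{k-t}$ after the first stage, for $0\le t\le k$. The components held fixed in the second stage are thus at most $2r^{k/2}$ in modulus. Comparison with a constant extends this bound to all components after the second stage. ∎

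The Jacobi method gains a factor $\rho$ for every $n$ updates. Relative to it, the schedule of Theorem 5.1 is accelerated by a factor that grows linearly with $k$, as for APG. It revisits the residue classes instead of cycling through them once.

By Theorem 3.2, no such effect is possible for $\Omega\le\omega_b$. As $n\to\infty$ with fixed work per unknown, the worst-case acceleration of any schedule for $A_D$ is then at most $\log\mu(\Omega)/\log\rho$. Without over-relaxation this limit is 2, which two groups already attain. Heller, Stevenson and Traub do not specify the matrix for their observed factor 2.2, but it cannot be a worst-case factor for long symmetric model problems.

### 5.2 Block Tridiagonal Systems.

The lower bounds carry over to line relaxation. Let all diagonal blocks equal one symmetric matrix with least eigenvalue $\beta>2$. Let the off-diagonal blocks be $-I$, replaced by $-2I$ in the first and last block rows. This includes the five-point Poisson equation on a rectangle, with reflecting conditions on two opposite sides and Dirichlet conditions on the others.

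Let $\psi$ be an eigenvector for $\beta$. Under block relaxations with scalar parameters, errors with blocks $e_j\psi$ evolve exactly as for $A_N$ with $\rho=2/\beta$. Theorems 3.1 and 3.3 therefore apply. In particular, among all schedules of line relaxations with parameters in $[0,\omega_b]$, optimal line SOR has the best rate per unit of work.

### 5.3 Computational Considerations.

APG retains a practical advantage, since it needs no parameters. Our schedules are independent of the right-hand side, but their parameters must be computed from $A$. Those of Section Four require solving scalar polynomial equations. We have counted only relaxations and have not analyzed rounding errors.

The constants in (1.5) depend on $\rho$, and we have not determined their best values. The sharpness of the threshold is a statement about $A_N$, and hence about the worst case in its class. We do not claim that every individual matrix needs parameters above its own $\omega_b$.
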